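# Cluster Centers and the Limits of the Similarity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized information distance (NID), the ideal behind clustering by compression, minorizes every admissible notion of similarity. We ask how closely it can *reproduce* a prescribed one. By Bourgain's theorem, every $n$-point metric is within a factor $O(\log n)$ of a rescaled NID matrix. We prove that this is optimal up to powers of $\log\log n$ for files whose shared information can be extracted: some metrics require distortion $\Omega(\log n/(\log\log n)^3)$. Moreover, no unbounded increasing transform of their distances can be matched with bounded distortion. The same metrics require distortion $\Omega(\log n/(\log\log n)^3)$ in every Hadamard space, where the best earlier lower bound known to us has order $\sqrt{\log n}$. For arbitrary files we prove a lower bound of $\Omega((\log n)^{0.58})$, and we leave open whether the exponent can be raised to 1. The method is to regroup clusters repeatedly, so that their diameter doubles while their spread around a center hardly changes.

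## 1 Introduction

A distance can be smaller than all its competitors and still be unable to imitate them. Cilibrasi and Vitányi [6] cluster files by approximating the normalized information distance of [2, 13],
$$\mathrm{NID}(x,y)=\frac{\max\{K(x|y),K(y|x)\}}{\max\{K(x),K(y)\}},$$
where $K$ is Kolmogorov complexity. They then summarize the distance matrix by a tree or by points in the plane. The method is meant for data of every kind, which raises two questions. Can every pattern of dissimilarities appear, at least roughly, in an NID matrix? And can every pattern be drawn, if we replace trees and planes by arbitrary spaces of nonpositive curvature? One construction addresses both.

**Extractable Similarities:** In a controlled experiment of [6], files resemble each other because they contain the same random blocks. The information that two such files share is itself a file. We call this situation *extractable*. It also arises when files are linear images of a common random source, and then the NID matrices can be far from Euclidean.

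For extractable files we show that the worst-case distortion of an $n$-point metric lies between $\Omega(\log n/(\log\log n)^3)$ and $O(\log n)$ (Theorem 4.3). In the hard examples, pairs that ought to be very far apart have an average NID only a constant times that of neighboring pairs.

**Nonpositive Curvature:** Hadamard spaces include trees, Euclidean and hyperbolic spaces, Euclidean buildings, and their products. We prove the same two bounds for this class (Theorem 4.5). Thus, up to $\log\log$ factors, the whole class does no better in the worst case than Euclidean space.

**Arbitrary Similarities:** Shared information is not always extractable [9]. With no assumption on the files we obtain the lower bound $\Omega((\log n)^{0.58})$, and show that even square roots of metrics require unbounded distortion (Theorem 5.2). This falls short of the upper bound. We also show that the constant-factor inequality of the extractable case does not follow from the Shannon inequalities (Lemma 5.3).

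**Related Work:** Hutter [12] showed that finite subsets of $\ell_1$ and $\ell_2$ embed, after scaling, in the unnormalized information distance, and asked which other metrics do. Hou [11] embedded all complete bipartite graphs, so that no power of that distance is Euclidean. These works concern asymptotically exact embeddings, whereas we allow large distortion. Romashchenko [15] found a common core in clusters whose size is exponential in their diameter. The size of our clusters is independent of the file lengths.

For $\ell_1$ and $\ell_2$ the worst-case distortion is $\Theta(\log n)$ [3, 14]. For Hadamard spaces, Enflo's argument for the cube [7] gives $\Omega(\sqrt{\log n})$. Eskenazis, Mendel and Naor [8] proved, using metric cotype, that some metric spaces embed coarsely in no Hadamard space. Modular lattices of finite rank generate nonpositively curved complexes [5], so a qualitative obstruction for linear files can already be deduced from [8]. Our proofs use neither result.

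Several ingredients are borrowed. Replacing one point of a sample is the stability method of learning theory [4, 16]. The nesting of minimizers in Lemma 4.1 follows Topkis [18]. Comparing classes with their transversals is in the spirit of the dimension-free colorful theorems of [1]. Iterating one inequality over doubling scales goes back to Enflo [7].

**Outline:** Section 2 gives the definitions and the upper bound. Section 3 constructs the hard metrics. Section 4 shows that cluster centers are stable and derives the nearly optimal bounds. Section 5 treats arbitrary files.

## 2 Similarity Metric

**Profiles:** We work in the limit of long files, where logarithmic error terms disappear.

**Definition 2.1.** A *profile* on a possibly infinite set $\mathcal F$ of *items* is a real function $h$ on the finite subsets of $\mathcal F$ such that $h(\emptyset)=0$, $h(A)\le h(B)$ for $A\subseteq B$, and
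$$h(A\cup B)+h(A\cap B)\le h(A)+h(B).$$
We write $AB$ for $A\cup B$, identify $x$ with $\{x\}$, and put $h(A|B)=h(AB)-h(B)$. For items with $h(x),h(y)>0$ define
$$\mathrm{NID}(x,y)=\frac{h(xy)-\min\{h(x),h(y)\}}{\max\{h(x),h(y)\}}.$$

Whenever NID is used, the items involved are assumed to have positive $h$. The axioms are the Shannon inequalities. They imply that $h(A|B)$ is nonincreasing in $B$, is subadditive in $A$, and satisfies $h(A|C)\le h(A|B)+h(B|C)$.

An item stands for a sequence of files $x^{(s)}$ of complexity $O(s)$, and $h(A)$ is the limit of their joint complexity divided by $s$. This is a profile, because $K$ satisfies the Shannon inequalities up to a term logarithmic in the joint complexity [10].

**Definition 2.2.** A profile is *extractable* if for all finite $A,B\subseteq\mathcal F$ there is a finite $W\subseteq \mathcal F$, their *common part*, with
$$h(W|A)=h(W|B)=0,\qquad h(W)=h(A)+h(B)-h(AB).$$

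**Example 2.3.** Take independent incompressible blocks of lengths $\lfloor w_is\rfloor$, and let the items be concatenations of subsets of the blocks. Then $h(A)$ is the total weight of the blocks occurring in $A$. The common part consists of the blocks occurring in both $A$ and $B$.

**Example 2.4.** Let $\omega$ be an incompressible $N\times s$ matrix over $\mathbb F_q$. A subspace of $\mathbb F_q^N$ with basis matrix $M$ gives the file $M\omega$. Then $h(A)$ is $\log q$ times the dimension of the span of the subspaces in $A$, and common parts are intersections.

In $\mathbb F_q^2\otimes\mathbb F_q^2$, consider the subspaces $a\otimes \mathbb F_q^2$ and $\mathbb F_q^2\otimes b$, where $a$ and $b$ range over lines. Distinct subspaces have NID 1 within a family and $1/2$ across families. So this class contains arbitrarily large complete bipartite graphs, and lower bounds for $\ell_1$ do not automatically apply to it.

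**Distortion:** A distance $\rho$ *reproduces* a metric $d$ with distortion $D$ if $\lambda d\le\rho\le D\lambda d$ for some $\lambda>0$. Let $c_{\rm all}(n)$ be the infimum of those $D$ for which every $n$-point metric is reproduced with distortion $D$ by the NID of some profile. Define $c_{\rm ext}(n)$ likewise with extractable profiles. Define $c_{\rm Had}(n)$ with distances in Hadamard spaces, that is, complete CAT(0) spaces. The profile or space may depend on the metric.

**Lemma 2.5.** *All three quantities are $O(\log n)$.*

*Proof.* Every $n$-point metric embeds in $\ell_2$, and hence in $\ell_1$, with distortion $O(\log n)$ [3]. Hilbert space is a Hadamard space. A finite $\ell_1$ metric is a sum of cut metrics with weights $w_i\ge0$. In Example 2.3, give cut $i$ two blocks of weight $w_i$, one for each side, and give each point the blocks of its sides. Every item has $h(x)=\sum_i w_i$, and $h(x|y)$ is the $\ell_1$ distance. $\square$

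**Normalization:** The denominator of the NID can be absorbed into the profile.

**Lemma 2.6.** *Given finitely many items with positive $h$, there are a profile $\tilde h$ and corresponding items $\tilde x$ such that*
$$\tilde h(\tilde x)=1,\qquad \tilde h(\tilde x|\tilde y)=\mathrm{NID}(x,y).$$
*If $h$ is extractable, then so is $\tilde h$.*

*Proof.* Let $\sigma_1<\dots<\sigma_r$ be the values $h(x)$ of the given items. Put $c_i=1/\sigma_i-1/\sigma_{i+1}$, with $1/\sigma_{r+1}=0$. The new items are $r$-tuples of finite subsets of $\mathcal F$. For a finite set $\mathcal A$ of these, let
$$\tilde h(\mathcal A)=\sum_{i=1}^r c_i\,h\Big(\bigcup_{A\in\mathcal A}A_i\Big).$$
This is a profile, and common parts can be taken coordinate by coordinate.

Let coordinate $i$ of $\tilde x$ be $\{x\}$ if $h(x)\le\sigma_i$, and empty otherwise. Then $\tilde h(\tilde x)=1$. If $h(x)\le h(y)$, then
$$\tilde h(\tilde x\tilde y)=h(x)\Big(\frac1{h(x)}-\frac1{h(y)}\Big)+\frac{h(xy)}{h(y)}=1+\mathrm{NID}(x,y).\qquad\square$$

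**Remark 2.7.** The files need not have comparable complexities. Apply the same formula directly to $K$, for a fixed number of files. The Shannon inequalities then hold up to $O(\sum_i c_i\log\sigma_i)=O((\log\sigma_1)/\sigma_1)$. Hence every limit of NID matrices of files whose complexities tend to infinity is the NID matrix of a profile.

## 3 Regrouping

A *cluster* is a $t$-tuple of points, with repetitions allowed. A *transversal* of clusters $P_1,\dots,P_t$ is a cluster whose $i$th entry comes from some position of $P_i$. Counted by positions, there are $t^t$ transversals. A *random transversal* chooses the positions independently and uniformly.

Suppose the entries of every transversal are within distance 1 of each other. Then the entries of each $P_i$ are within distance 2, and nothing forces them to be closer. We repeat this doubling $J$ times while controlling the number of points.

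**Construction:** Fix $t\ge2$ and $J\ge1$, and put
$$\Delta=t^{(t-1)J},\qquad B=4\Delta t^2,\qquad n=B^{2^J+2}.$$
Thus
$$\log n=O(2^J J\,t\log t).\tag{3.1}$$

We define lists $\mathcal H_J,\dots,\mathcal H_0$ of clusters in $\{1,\dots,n\}$. Different members of a list count as different clusters even if their entries agree. Let $\mathcal H_J$ be a partition of the points into $n/t$ clusters. Given $\mathcal H_j$, divide it uniformly at random into *groups* of $t$ clusters, and let $\mathcal H_{j-1}$ list all transversals of all groups.

Every list has at least $n/t$ members, and its length is divisible by $t$. Call a position in a cluster a *place*. Each point occupies exactly $t^{(t-1)(J-j)}\le\Delta$ places of $\mathcal H_j$.

Let $d_j$ be the path distance, possibly infinite, in the graph joining points that share a cluster of $\mathcal H_j$. Our metric is
$$d=\min\{d_0,2^J\}.$$
For a function $\rho$ on pairs of points and a cluster $Q$, let $\bar\rho(Q)$ be the average of $\rho$ over pairs of distinct positions of $Q$. Let $\mathrm{near}(\rho)$ and $\mathrm{far}(\rho)$ be the averages of $\bar\rho$ over $\mathcal H_0$ and $\mathcal H_J$, respectively.

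**Lemma 3.1.** *The groups can be chosen so that at least half of the pairs within clusters of $\mathcal H_J$ have $d=2^J$.*

*Proof.* Fix $j\ge1$ and condition on $\mathcal H_j$. Let $N$ be its length and put $L=2^{J-j}$. We claim that if $d_j(u,v)\ge L$, then
$$\Pr[\,d_{j-1}(u,v)<2L\,]\le\frac1{2J}.\tag{3.2}$$

*(Shortening a walk:)* A *step* leads from the point at one place of $\mathcal H_j$ to the point at another, or the same, place. Call it *long*, of weight 2, if both places belong to one cluster. Call it *short*, of weight 1, if they belong to different clusters of one group.

If $d_{j-1}(u,v)<2L$, there is a walk from $u$ to $v$ of weight less than $2L$. Among such walks choose one with the least number $p$ of short steps. Since $d_j(u,v)\ge L$, we have $p\ge1$.

No two short steps use the same group. Otherwise, consider the portion from the start of the first to the end of the second. It has weight at least 2, and both its ends lie in clusters of that group. Replacing it by a single step would decrease $p$ without increasing the weight. Consequently the short steps involve $2p$ different clusters.

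*(Counting walks:)* We count the candidates for such a walk before the groups are drawn. Fix the number $r<2L$ of steps, and decide which are to be short, in at most $2^r$ ways. Describe the steps before the last short step forwards from $u$, and those after it backwards from $v$.

Each long step has at most $\Delta t$ choices. Each short step other than the last has at most $\Delta tN$ choices. Both endpoints of the last short step are then known, so it has at most $\Delta^2$ choices. This gives at most $(\Delta t)^{r+1}N^{p-1}$ candidates.

A candidate becomes a walk only if each of $p$ prescribed disjoint pairs of clusters falls within a group. Revealing the pairs one at a time bounds this probability by $(t/(N-2p))^p\le(2t/N)^p$, since $N\ge4\cdot2^J$. So the probability in (3.2) is at most
$$\frac{\Delta t}{N}\sum_{r<2L}(4\Delta t^2)^r\le\frac{B^{2^J+1}}{N}\le\frac tB\le\frac1{2J}.$$

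*(Iteration:)* Two points of a cluster of $\mathcal H_J$ have $d_J=1$. Applying (3.2) at all $J$ levels shows that they have $d_0\ge2^J$ with probability at least $1/2$. Some outcome attains at least the expected fraction of such pairs. $\square$

Fix such an outcome and call the metric space $M(t,J)$. For every $\alpha>0$,
$$\mathrm{near}(d^\alpha)\le1,\qquad \mathrm{far}(d^\alpha)\ge\tfrac12\,2^{\alpha J}.\tag{3.3}$$

**Lemma 3.2.** *Let $V$ be a nonnegative function on clusters. Suppose that, for all $P_1,\dots,P_t$, a random transversal $T$ satisfies*
$$\frac1t\sum_{i=1}^tV(P_i)\le\lambda\,\mathbf E\,V(T).\tag{3.4}$$
*Then the average of $V$ over $\mathcal H_J$ is at most $\lambda^J$ times its average over $\mathcal H_0$.*

*Proof.* Averaging (3.4) over the groups of $\mathcal H_j$ compares level $j$ with level $j-1$. Do this for $j=J,\dots,1$. $\square$

## 4 Cluster Centers

We look for a measure of spread satisfying (3.4) with $\lambda=1+O(1/t)$. A center fitted to a random transversal should barely move when one entry is redrawn. It then serves a new entry of $P_i$ nearly as well as the old one, and so is a good center for a typical $P_i$.

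Both proofs in this section use the following experiment. Draw a random transversal $T$ and an independent uniform index $i$. Let $x$ be entry $i$ of $T$. Replace it by a fresh random entry $x'$ of $P_i$, obtaining $T'$. Then $(T',x')$ has the same distribution as $(T,x)$. Moreover, given $T$ and $i$, the entry $x'$ is uniform in $P_i$.

### 4.1 Extractable Information

Fix an extractable profile and an integer $m\ge2$. Put $t=6m$, and let $\theta_l=(m+l)/(3m)$ for $0\le l\le m$. These numbers run from $1/3$ to $2/3$ in steps of $2/t$.

A *center* is a finite set $U$ of items. We charge it both for information it has in excess of an item and for information it lacks:
$$\ell_l(U,x)=(1-\theta_l)\,h(U|x)+\theta_l\,h(x|U)=h(Ux)-\theta_lh(U)-(1-\theta_l)h(x).$$
For a cluster $Q$ of items define
$$F_l(Q)=\inf_U\ \mathbf E_{x\in Q}\,\ell_l(U,x),\qquad V(Q)=\frac1{m+1}\sum_{l=0}^mF_l(Q).$$

The function $e(A,B)=h(A|B)+h(B|A)$ satisfies the triangle inequality, and $e/3\le\ell_l\le2e/3$. Hence $F_k\le2F_l$ for all $k,l$, and
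$$\tfrac16\,\bar e(Q)\le V(Q)\le\tfrac12\,\bar e(Q).\tag{4.1}$$
The lower bound uses $\bar e(Q)\le2\,\mathbf E_{x\in Q}e(U,x)$. For the upper bound, take a random entry of $Q$ as center.

Fix $\eta>0$. For each $Q$ and $l$, choose a center $U_{Q,l}$ attaining $F_l(Q)$ to within $\eta$.

**Lemma 4.1.** *If $Q$ and $Q'$ differ in at most one position, and $0\le l<m$, then*
$$h(U_{Q,l}\,|\,U_{Q',l+1})\le2t\eta.$$

*Proof.* Write $U=U_{Q,l}$ and $U'=U_{Q',l+1}$, and let $W$ be their common part. Put
$$g=h(U|U')=h(U)-h(W),\qquad \beta(y)=h(U|U'y)\in[0,g].$$
Since $h(W|U)=h(W|U')=0$, we have $h(Uy)-h(Wy)=h(U|Wy)\ge\beta(y)$. Therefore
$$\ell_l(U,y)-\ell_l(W,y)\ge\beta(y)-\theta_lg.$$
Directly from the definition,
$$\ell_{l+1}(U',y)-\ell_{l+1}(UU',y)=\theta_{l+1}g-\beta(y).$$
Average the first relation over $Q$ and the second over $Q'$. By the choice of centers, each left side is then at most $\eta$. The two averages of $\beta$ differ by at most $g/t$. Adding gives $2g/t-g/t\le2\eta$. $\square$

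**Lemma 4.2.** *The spread $V$ satisfies (3.4) with $\lambda=\exp(9/m)$.*

*Proof.* In the experiment above, put
$$a_l=\mathbf E\,h(U_{T,l}|x),\qquad b_l=\mathbf E\,h(x|U_{T,l}),\qquad G_l=\frac1t\sum_iF_l(P_i).$$
Then $(1-\theta_l)a_l+\theta_lb_l\le\mathbf E\,F_l(T)+\eta$.

For $1\le l\le m-1$, Lemma 4.1 and the triangle inequality give
$$h(U_{T,l}|x')\le h(U_{T',l+1}|x')+2t\eta,\qquad h(x'|U_{T,l})\le h(x'|U_{T',l-1})+2t\eta.$$
Using $U_{T,l}$ as a center for $P_i$, we obtain
$$G_l\le\mathbf E\,\ell_l(U_{T,l},x')\le(1-\theta_l)a_{l+1}+\theta_lb_{l-1}+2t\eta.$$
Both $(1-\theta_l)/(1-\theta_{l+1})$ and $\theta_l/\theta_{l-1}$ are at most $1+1/m$. Summing over $l$ and letting $\eta\to0$ yields
$$\sum_{l=1}^{m-1}G_l\le\Big(1+\frac1m\Big)\sum_{l=0}^m\mathbf E\,F_l(T).$$
Since $G_0,G_m\le2G_l$ for every $l$, including these two terms multiplies the left side by at most $1+4/(m-1)$. Finally, $(1+1/m)(1+4/(m-1))\le\exp(9/m)$. $\square$

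**Theorem 4.3.** *Let $J\ge2$ and $C=3\exp(9)$. Every assignment of items of an extractable profile to the points of $M(6J,J)$ satisfies*
$$\mathrm{far}(\mathrm{NID})\le C\,\mathrm{near}(\mathrm{NID}).\tag{4.2}$$
*Consequently $c_{\rm ext}(n)=\Omega(\log n/(\log\log n)^3)$.*

*Proof.* By Lemma 2.6 we may assume $e=2\,\mathrm{NID}$ on the assigned items. Take $m=J$. Lemmas 3.2 and 4.2, together with (4.1), give (4.2). By (3.3), the distortion of the assignment is at least $2^{J-1}/C$.

Given a large $n$, take the largest $J$ for which $M(6J,J)$ has at most $n$ points. Adding points cannot decrease distortion. We have $J\le\log\log n$, while (3.1) applied to $J+1$ gives $\log n=O(2^JJ^2\log J)$. Hence $2^J=\Omega(\log n/(\log\log n)^3)$. $\square$

**Remark 4.4.** Inequality (4.2) also excludes nonlinear recalibration. Let $f,g$ be nonnegative nondecreasing functions. Suppose each $M(6J,J)$ has an extractable assignment and a scale $\lambda>0$ with $f(d)\le\lambda\,\mathrm{NID}\le g(d)$. Then $f(2^J)\le2Cg(1)$ for all $J\ge2$, so $f$ is bounded.

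The theorem also applies to the metric $\mathrm{rank}(M-M')$ on matrices of any size over any field. This metric is proportional to the NID of the subspaces $\{(v,Mv)\}$ under the dimension profile.

### 4.2 Nonpositive Curvature

We use one standard fact [17, Propositions 4.3 and 4.4]. For a cluster $Q$ in a Hadamard space $(X,\rho)$, the function $F_Q(y)=\mathbf E_{z\in Q}\,\rho(y,z)^2$ has a unique minimizer $c_Q$, and
$$F_Q(y)\ge F_Q(c_Q)+\rho(y,c_Q)^2\qquad\text{for all }y\in X.\tag{4.3}$$

**Theorem 4.5.** *Every map from $M(6J,J)$ to a Hadamard space $(X,\rho)$ satisfies*
$$\mathrm{far}(\rho^2)\le10\,\mathrm{near}(\rho^2).$$
*Consequently $c_{\rm Had}(n)=\Omega(\log n/(\log\log n)^3)$.*

*Proof.* Put $V(Q)=F_Q(c_Q)$. Taking a random entry as center, and using the triangle inequality, gives $V(Q)\le\overline{\rho^2}(Q)\le4V(Q)$.

In the experiment above, define $a,b\ge0$ by
$$a^2=\mathbf E\,\rho(c_T,x)^2=\mathbf E\,V(T),\qquad b^2=\mathbf E\,\rho(c_T,x')^2\ge\frac1t\sum_iV(P_i).$$
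Apply (4.3) to $T'$ at $y=c_T$:
$$\rho(c_T,c_{T'})^2\le V(T)-V(T')+\frac{\rho(c_T,x')^2-\rho(c_T,x)^2}{t}.$$
Taking expectations gives $\mathbf E\,\rho(c_T,c_{T'})^2\le(b^2-a^2)/t$. In particular $b\ge a$.

Since $\mathbf E\,\rho(c_{T'},x')^2=a^2$, the triangle inequality and Minkowski's inequality give
$$b-a\le\sqrt{(b^2-a^2)/t}.$$
Thus $t(b-a)\le b+a$, and (3.4) holds with $\lambda=((t+1)/(t-1))^2$.

For $t=6J$ we have $\lambda^J\le\exp(4J/(6J-1))<5/2$, so Lemma 3.2 proves the stated inequality. By (3.3), the distortion is at least $2^J/\sqrt{20}$. We choose $J$ as in Theorem 4.3. $\square$

## 5 Arbitrary Files

Lemma 4.1 needed the common part of two centers. Without it, we can still measure a cluster by the joint information in samples of several sizes.

Fix a constant $m\ge2$, to be chosen later, and put $t=8m+1$. Assign items of any profile to $M(t,J)$, and normalize them by Lemma 2.6. For $1\le k\le t$, let $\psi_j(k)$ be the expectation of $h(A)-1$, where $A$ consists of the entries at $k$ distinct random positions of a random cluster of $\mathcal H_j$. Then
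$$\psi_j(1)=0,\qquad\psi_0(2)=\mathrm{near}(\mathrm{NID}),\qquad\psi_J(2)=\mathrm{far}(\mathrm{NID}).$$
Each $\psi_j$ is nondecreasing. It is also concave, since the entries of a cluster taken in random order satisfy
$$\mathbf E\,h(x_{k+1}|x_1\dots x_k)\le\mathbf E\,h(x_{k+1}|x_2\dots x_k)=\mathbf E\,h(x_k|x_1\dots x_{k-1}).$$

**Lemma 5.1.** *For $1\le j\le J$ and $2\le k\le m$, writing $\psi=\psi_{j-1}$,*
$$\psi_j(k)\le\frac87\Big(\psi(k)+k\big(\psi(k+1)-\psi(k)\big)-\frac18\psi(8k)\Big).$$

*Proof.* Take a random group of $\mathcal H_j$ in random order $P_0,\dots,P_{t-1}$. Let $A$ consist of the entries at $k$ distinct random positions of $P_0$, and let $y_i$ be a random entry of $P_i$. Put
$$\Phi(i)=\mathbf E\,h(Ay_1\dots y_i)-1.$$
Permuting the $y_i$ preserves their joint distribution with $A$, so $\Phi$ is concave by the preceding argument. Hence
$$\Phi(k)\ge\tfrac78\Phi(0)+\tfrac18\Phi(8k)\ge\tfrac78\psi_j(k)+\tfrac18\psi(8k).$$

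Each of the $k$ entries forming $A$, together with $y_1,\dots,y_k$, is distributed as $k+1$ random entries of a random transversal. By subadditivity,
$$\Phi(k)\le\psi(k)+k\big(\psi(k+1)-\psi(k)\big).$$
Combine the two bounds. $\square$

**Theorem 5.2.** *There is a constant $m$ such that every assignment of items of any profile to $M(8m+1,J)$ satisfies*
$$\mathrm{far}(\mathrm{NID})\le m\cdot1.336^{J}\,\mathrm{near}(\mathrm{NID}).\tag{5.1}$$
*Consequently $c_{\rm all}(n)=\Omega((\log n)^{0.58})$. For each $0.42\le\alpha\le1$, the metrics $d^\alpha$ require distortion tending to infinity with $J$.*

*Proof.* Put $H=\sum_{k=2}^m1/k$ and $w_k=1/(kH)$. We follow the weighted geometric mean
$$\Pi_j=\prod_{k=2}^m\psi_j(k)^{w_k}.$$
Monotonicity and concavity give $\psi_j(2)\le\Pi_j\le m\psi_j(2)$. So (5.1) follows once we show that $\Pi_j\le1.336\,\Pi_{j-1}$.

Write $\psi=\psi_{j-1}$. If $\psi(2)=0$, then $\psi$ vanishes identically, and Lemma 5.1 gives $\Pi_j=0$. Otherwise define
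$$r_k=\frac{\psi(k+1)}{\psi(k)}-1,\qquad \gamma_k=\ln(1+r_k),\qquad z=\sum_{k=2}^mw_k\log_8\frac{\psi(8k)}{\psi(k)}.$$
By concavity, $0\le\gamma_k\le r_k\le1/(k-1)$ for $k\ge2$. Lemma 5.1 and two applications of the arithmetic-geometric mean inequality give
$$\frac{\Pi_j}{\Pi_{j-1}}\le\sum_{k=2}^mw_k\frac{\psi_j(k)}{\psi(k)}\le\frac87\Big(1+\frac1H\sum_{k=2}^mr_k-8^{z-1}\Big).\tag{5.2}$$

We compare $\sum r_k$ with $zH$, assuming $m\ge8$. For $i\ge8$,
$$\sum_{i/8<k\le i}\frac1k\ge\ln\frac{i+1}{i/8+1}\ge\ln8-\frac7{i+1}.$$
Since $\sum_{i\ge8}7/(i^2-1)<1$, it follows that
$$zH\ln8=\sum_{k=2}^m\frac1k\sum_{i=k}^{8k-1}\gamma_i\ \ge\ \ln8\sum_{i=8}^m\gamma_i-1.$$
Also $\sum_{i=2}^7\gamma_i=\ln(\psi(8)/\psi(2))\le\ln7$, and $\sum_k(r_k-\gamma_k)\le\sum_kr_k^2/2<1$. Together these give $\sum_{k=2}^mr_k\le zH+4$.

Now (5.2) yields
$$\frac{\Pi_j}{\Pi_{j-1}}\le\frac87\max_{z\in\mathbb R}\big(1+z-8^{z-1}\big)+\frac5H=\frac87\Big(2-\frac{1+\ln\ln8}{\ln8}\Big)+\frac5H<1.334+\frac5H.$$
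Choose $m$ so large that $5/H\le0.002$. This proves (5.1).

Since $1.336<2^{0.418}$, (3.3) shows that reproducing $d^\alpha$ requires distortion at least $2^{(\alpha-0.418)J}/(2m)$. Here $t$ is constant, so (3.1) reads $\log n=O(J2^J)$. Taking $\alpha=1$, and the largest $J$ allowed by $n$, proves the bound on $c_{\rm all}(n)$. $\square$

By Remark 2.7, this theorem covers all files in the limit of large complexity.

**Limits of the Shannon Inequalities:** For general profiles, the factor in (5.1) cannot be replaced by a constant.

**Lemma 5.3.** *Let $d$ be a finite metric whose nonzero values are at least 1, and let $0<\epsilon<1$. There is a profile on its points with*
$$\mathrm{NID}(x,y)=1-(1-\epsilon)\,d(x,y)^{-\epsilon^2}\qquad(x\ne y).$$

*Proof.* For nonempty $A$ put
$$D(A)=\max\{1,\operatorname{diam}A\},\qquad\delta(A)=(1-\epsilon)^{|A|-1}D(A)^{-\epsilon^2},\qquad h(A)=2-\delta(A),$$
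and let $h(\emptyset)=0$. This function is monotone and has the stated NID.

It remains to check $h(Axy)+h(A)\le h(Ax)+h(Ay)$ for distinct $x,y\notin A$. For empty $A$ this says $h(xy)\le2$, which holds. Otherwise put $p=\delta(Ax)/\delta(A)$ and $q=\delta(Ay)/\delta(A)$, both at most $1-\epsilon$. The triangle inequality gives
$$D(Axy)\le2\max\{D(Ax),D(Ay)\}\le\frac{2D(Ax)D(Ay)}{D(A)}.$$
Thus $\delta(Axy)/\delta(A)\ge2^{-\epsilon^2}pq\ge pq-\epsilon^2$, and
$$\frac{\delta(A)-\delta(Ax)-\delta(Ay)+\delta(Axy)}{\delta(A)}\ge(1-p)(1-q)-\epsilon^2\ge0.\qquad\square$$

On $M(t,J)$ with $J\ge2$, take $\epsilon=J^{-1/2}$. Then $\mathrm{near}(\mathrm{NID})\le J^{-1/2}$, while $\mathrm{far}(\mathrm{NID})\ge1/4$. So general profiles violate (4.2) by an unbounded factor. We do not claim that these profiles are realized by files.

## 6 Conclusion

Any dissimilarity on $n$ objects can be expressed to within a factor $O(\log n)$ by letting files share blocks. Every richer form of extractable sharing improves on this, in the worst case, by at most a power of $\log\log n$. The same holds when Euclidean pictures of a distance matrix are replaced by pictures in any Hadamard space. In both settings the reason is that clusters have centers which can be estimated from a sample of size independent of the dimension or the file length.

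Two questions remain. The first is whether the $\log\log n$ factors can be removed. The second concerns files whose shared information cannot be extracted, for which we have only placed the worst-case distortion between $(\log n)^{0.58}$ and $\log n$. By Lemma 5.3, extending (4.2) to all files would require properties of Kolmogorov complexity beyond the Shannon inequalities.

## References

[1] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, *Discrete Comput. Geom.* 64 (2020).

[2] C. Bennett, P. Gács, M. Li, P. Vitányi, W. Zurek, Information distance, *IEEE Trans. Inform. Theory* 44 (1998).

[3] J. Bourgain, On Lipschitz embedding of finite metric spaces in Hilbert space, *Israel J. Math.* 52 (1985).

[4] O. Bousquet, A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.* 2 (2002).

[5] J. Chalopin, V. Chepoi, H. Hirai, D. Osajda, Weakly modular graphs and nonpositive curvature, *Mem. Amer. Math. Soc.* 268 (2020).

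[6] R. Cilibrasi, P. Vitányi, Clustering by compression, *IEEE Trans. Inform. Theory* 51 (2005); arXiv:cs/0312044.

[7] P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, and On a problem of Smirnov, *Ark. Mat.* 8 (1969).

[8] A. Eskenazis, M. Mendel, A. Naor, Nonpositive curvature is not coarsely universal, *Invent. Math.* 217 (2019).

[9] P. Gács, J. Körner, Common information is far less than mutual information, *Problems Control Inform. Theory* 2 (1973).

[10] D. Hammer, A. Romashchenko, A. Shen, N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity, *J. Comput. System Sci.* 60 (2000).

[11] F. Hou, Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance, arXiv:2609.38919 (2026).

[12] M. Hutter, Properties of algorithmic information distance, arXiv:2507.21988 (2025).

[13] M. Li, X. Chen, X. Li, B. Ma, P. Vitányi, The similarity metric, *IEEE Trans. Inform. Theory* 50 (2004).

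[14] N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, *Combinatorica* 15 (1995).

[15] A. Romashchenko, Clustering with respect to the information distance, arXiv:2110.01346 (2021).

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, Learnability, stability and uniform convergence, *J. Mach. Learn. Res.* 11 (2010).

[17] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.* 338 (2003).

[18] D. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* 26 (1978).
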